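# A SHARP LOG-SQUARED PRICE FOR CERTIFYING ESTIMATORS THAT ARE ACCURATE ON RANDOM SUB-BENCHMARKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimator that exploits benchmark structure can be far more accurate than its own observations can prove. We determine the worst-case cost of the proof, without specifying the structure. Fix $N$ items with labels in $[0,1]$. Take any adaptive, possibly biased estimator that reads at most $n$ labels of a given sub-benchmark, where $2\le n\le N/2$. Let $\varepsilon(y)$ be its root mean squared error at cohort $y$ on a uniformly random sub-benchmark, maximized over sizes, and put $J=\lfloor\log_2\min\{n,N/n\}\rfloor$. For $\alpha\le1/12$, we construct a policy with hard budget $O(nJ^2\log(1/\alpha))$ whose interval has coverage $1-\alpha$ and expected width $O(\varepsilon(y)+1/n)$ at every cohort. When $J^2\log(1/\alpha)\le2^{J/2}$, some estimator requires this order of budget from every adaptive policy. Exact design-unbiasedness has the same sharp factor $J^2$. The results concern label cost: the constants are large, and our interval takes exponential time to compute.

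## 1 INTRODUCTION

Efficient evaluation saves labels by assuming structure. Repeated runs may agree, similar prompts may receive similar scores, or an item-response model may fit. When the assumption is right, the estimate is accurate. An honest interval must also cover the score when the assumption is wrong.

Anonymous (2026) measured this gap for one structure. If all runs of each of $M$ tasks agree, then $M$ labels determine the score, yet an honest interval of width $O(1/M)$ requires order $M$ further labels. Their certificate counts disagreements within tasks, so it depends on knowing which structure to test.

For example, suppose an evaluator chooses 500 of 100,000 prompts by an adaptive rule and passes the outcomes to a fitted model that returns one number. The number may be biased, and the procedure supplies neither inclusion probabilities nor per-item predictions. There is no evident disagreement count to inspect. Uniform sampling remains valid, but discards the advantage. To certify an accuracy of $1/n$, it can need order $n^2$ labels.

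The question studied here is: *by what factor must the budget grow to turn the actual accuracy of an arbitrary estimator into honest interval width?*

The answer is a squared logarithm, provided accuracy is measured on random sub-benchmarks of every size and an additive $1/n$ is allowed. Neither proviso can simply be dropped (Proposition 7). With $J=\lfloor\log_2\min\{n,N/n\}\rfloor$, bounded labels and $\alpha\le1/12$, the paper proves three results:

- a policy that multiplies the budget by $O(J^2\log(1/\alpha))$ and matches the estimator's error, up to a constant factor and $1/n$, at all cohorts simultaneously (Theorem 1);
- a matching lower bound for one estimator, over all adaptive policies, when $J^2\log(1/\alpha)\le2^{J/2}$ (Theorem 2); and
- the corresponding sharp factor $J^2$ for exact design-unbiasedness, attained with $O(J^2)$ calls to the estimator (Theorem 3).

## 2 RELATED WORK

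**Efficient and certified evaluation.** Maia Polo et al. (2024) estimate benchmark scores from small subsets using item-response models. Anonymous (2026) gives sharp honest widths on cohorts with within-task agreement. Sarkar & Baichoo (2026) derive, up to logarithms, the cost of certifying test-time scaling curves. They also show that no audit is optimal at every law at a fixed precision. Our comparator is one arbitrary estimator, and a single policy can track it at every cohort.

**Prediction-assisted and design-based inference.** Given per-item predictions, auditing their residuals yields valid inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024; Wu et al., 2026) and design-unbiased estimates (Sanguiao-Sande & Zhang, 2021). Aronow & Lopatto (2026) solve the minimax unbiased problem for bounded outcomes. We start from an estimator that returns only a score. Intervals formed from replicated estimates need control of the median bias (Kuchibhotla et al., 2024), which is unavailable here. The criterion of honesty on a large class with short length at favorable points is classical (Cai & Low, 2004).

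**Debiasing and reconstruction.** Our halving estimator is a telescoping construction in the style of multilevel debiasing (Rhee & Glynn, 2015; Blanchet & Glynn, 2015). Checking a claimed sum by recursing on a random half appears in proofs of proximity (Rothblum et al., 2013). The reconstruction step combines cell sampling, in which one set of probes answers many queries (Panigrahy et al., 2010), with recovery from approximate subset sums (Dinur & Nissim, 2003). Lemma 8 is related to the entropy proof of Chang's inequality (Impagliazzo et al., 2014). Lemma 9 is a known type of active regression bound (Chen & Price, 2019), proved here by the volume-sampling argument of Guruswami & Sinop (2012). The lower-bound example rests on the allocation rule of Neyman (1934).

Table 1: The nearest guarantees.

| Work | Starting point | Guarantee |
|---|---|---|
| Anonymous (2026) | Agreement within tasks | Sharp honest width on that class |
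| Sarkar & Baichoo (2026) | Independent answers to listed questions | Minimax certification cost up to logarithms |
| Zrnic & Candès (2024); Wu et al. (2026) | Per-item predictions | Width governed by their residuals |
| This paper | Any estimator of sub-benchmark means | Width governed by its own error, at sharp worst-case cost |

## 3 A FIXED-COHORT PROBLEM WITH AN ARBITRARY ESTIMATOR

A cohort is a vector $y\in[0,1]^N$. For a nonempty set $S$ of items, write $\bar y(S)$ for its mean label. The target is $\theta=\bar y([N])$. Item identities are known, and reading a label costs one unit. The grid of Anonymous (2026) is the case $N=ML$ with binary labels, where one unit is at most $K$ responses.

An **$n$-label estimator** $A$ receives a nonempty set $S\subseteq[N]$ and a random seed. It adaptively reads at most $n$ labels in $S$ and returns $A(S)\in[0,1]$. Any fixed side information may be built into $A$. Its **sub-benchmark error** at $y$ is defined by

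$$\varepsilon_A(y)^2=\max_{1\le m\le N}\mathbb E\{A(S_m)-\bar y(S_m)\}^2, \tag{1}$$

where $S_m$ is a uniform $m$-subset and the expectation includes the seed. Sizes $m\le n$ contribute nothing if $A$ reads such sets completely.

**Honesty and hard budgets.** A policy reads labels adaptively and returns an interval $I$. It is *honest* if $\mathbb P(\theta\in I)\ge1-\alpha$ for every fixed cohort. It has *hard budget* $B$ if no execution reads more than $B$ labels.

Throughout, $2\le n\le N/2$, $0<\alpha\le1/12$, and

$$J=\lfloor\log_2\min\{n,N/n\}\rfloor,\qquad \eta^2=\varepsilon_A(y)^2+n^{-2}.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 SHARP LAWS FOR THE PRICE OF CERTIFICATION

**Theorem 1** (Certifying an arbitrary estimator)**.** *For every $n$-label estimator $A$, there is an honest policy with hard budget $CnJ^2\log(1/\alpha)$ such that*

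$$\mathbb E|I|^2\le C\{\varepsilon_A(y)^2+n^{-2}\}\qquad\text{for every }y\in[0,1]^N. \tag{2}$$

The policy depends only on $A,n,N,\alpha$. It is told neither the error of $A$ nor the structure that $A$ exploits. Consequently, for every class $\mathcal P$ of cohorts, the optimal honest width at this budget satisfies

$$\inf_{\text{honest policies}}\ \sup_{y\in\mathcal P}\mathbb E|I|\le C\Big\{\inf_A\sup_{y\in\mathcal P}\varepsilon_A(y)+\frac1n\Big\}.$$

The proof uses (1) only to bound expectations. If $y$ is itself random, (2) therefore holds with the average over $y$ placed inside the maximum in (1). For a benchmark of independent draws from a task distribution, (1) then asks for an error guarantee at each benchmark size.

**Theorem 2** (Matching information limit)**.** *Suppose $J\ge4$. There are an $n$-label estimator $A$, a class $\mathcal P$ of binary cohorts, and a number $\varepsilon_0\ge1/n$, with $\varepsilon_A\le\varepsilon_0$ on $\mathcal P$, such that every honest policy with hard budget $\log(1/\alpha)\le B\le n2^{J/2-3}$ has*

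$$\max_{y\in\mathcal P}\mathbb E|I|\ge c\,\varepsilon_0\sqrt{\frac{nJ^2\log(1/\alpha)}{B}}. \tag{3}$$

If $J^2\log(1/\alpha)\le2^{J/2}$, this range of budgets extends to $nJ^2\log(1/\alpha)/8$. The budget in Theorem 1 then cannot be replaced by one of smaller order. In particular, for fixed $\alpha$ and $N\ge n^2$, the worst-case price of honesty is $\Theta(\log^2n)$.

**Theorem 3** (Sharp price of unbiasedness)**.** *For every $n$-label estimator $A$, there is an estimate $\widehat\theta$ that uses at most $8J^2$ calls to $A$ and $16nJ^2$ labels, and satisfies*

$$\mathbb E\widehat\theta=\theta,\qquad \operatorname{Var}\widehat\theta\le\varepsilon_A(y)^2+n^{-2}$$

*at every cohort. Conversely, in the example of Theorem 2, an estimate that is unbiased at every cohort and has hard budget $1\le B\le n2^{J/2-3}$ has variance at least $c\,\varepsilon_0^2nJ^2/B$ at some $y\in\mathcal P$.*

**Proof mechanism.** Repeated random halving removes the bias of $A$. The remaining error is a sum of about $J^2$ conditionally symmetric increments. These increments are unobserved, and rare large ones could invalidate an interval.

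An increment can be checked by reconstructing per-item predictions from $A$, at a cost of $O(nJ)$ labels. Checking all of them separately would cost order $nJ^3$. Instead, one reconstruction checks a whole group of increments at a coarser tolerance. Frequent small errors need only a few precise checks, and rare large errors need only coarse ones. Three group sizes cover every case with $O(J)$ reconstructions.

## 5 A BUDGET-FEASIBLE DESIGN

Put $N'=\min\{N,n^2\}$, $b=\lfloor N'/2^J\rfloor\in[n,2n)$, and $m_\ell=2^\ell b$. Let $k$ be the power of four with $J\le k<4J$.

**Halving chains.** Draw a uniform $m_J$-subset $S_J$. For $\ell=J,\dots,1$, split $S_\ell$ uniformly into ordered halves $(S_{\ell-1},S'_{\ell-1})$, and run $A$ on both halves with fresh independent seeds. Read all of $S_0$ and return

$$Z=\bar y(S_0)+\frac12\sum_{\ell=1}^J\{A(S'_{\ell-1})-A(S_{\ell-1})\}. \tag{4}$$

Let $\widehat\theta$ average $k$ independent chains.

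A **level-$\ell$ trial** is one such step performed on a fresh uniform $m_\ell$-subset $U$, with halves $(S,S')$. For a vector $f$ defined on $U$, write

$$\Delta f=\tfrac12\{\bar f(S')-\bar f(S)\},\qquad D=\tfrac12\{A(S')-A(S)\},\qquad \xi=D-\Delta y.$$

The evaluator sees $D$ but not the error $\xi$. With $\xi_\ell$ denoting the error of a level-$\ell$ trial, define

$$H(T)=k\sum_{\ell=1}^J\mathbb E\min\{\xi_\ell^2,T\},\qquad T_*=\inf\{T>0:H(T)\le T/20\}.$$

**Proposition 4** (Chain error)**.** *The estimate $\widehat\theta$ has the properties in the first part of Theorem 3. Moreover,*

$$\mathbb P\{|\widehat\theta-\theta|>\sqrt{T_*}/k+5/n\}\le0.09.$$

It remains to bound the unknown, nonrandom number $T_*$.

**Reconstruction.** The following tool supplies the predictions against which trials are checked.

**Proposition 5** (Predictions from scores)**.** *There is a procedure that, given a set $W$ of size $m\ge n$, reads at most $49n\log(em/n)$ labels and returns $g\in[0,1]^W$. If $W$ is a uniform $m$-subset, then at every cohort*

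$$\mathbb E\,\frac1m\sum_{j\in W}(y_j-g_j)^2\le32m\eta^2. \tag{5}$$

**Grouped inspection.** Put $\Lambda=\log(5000k^3)$. For a power of two $s\le k$, an **$s$-inspection** proceeds as follows.

1. Run $s$ independent trials at each level. Make the trials of each level the leaves of a complete binary tree. Identify a node $\nu$ with the set of trials below it, and put $W_\nu=\bigcup_{a\in\nu}U_a$.

2. To *open* a node at level $\ell$, apply Proposition 5 to $W_\nu$, obtaining $g_\nu$. Then read $n$ independent uniform items of $W_\nu$, and let $\widehat v_\nu$ be their mean squared residual. Set
$$w_\nu=(\widehat v_\nu+\Lambda/n)/m_\ell,\qquad t_\nu=24\Lambda w_\nu.$$
Let $t_\nu^*$ be the smallest value of $t$ among $\nu$ and its ancestors. Let $g^*_\nu$ be the predictor of a node attaining it.

3. Open the $J$ roots, which form the initial frontier. Repeat $k$ times, stopping early if only leaves remain: replace the non-leaf frontier node with largest $t^*$ by its two children, and open them. Let $\tau$ be the largest $t^*$ among the final non-leaf frontier nodes, or zero if there are none.

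4. For a trial $a$ with final frontier node $\nu$, put
$$X_a=\begin{cases}(D_a-\Delta_ag_\nu)^2+w_\nu,&\nu\text{ is a leaf},\\ \big(|D_a-\Delta_ag^*_\nu|-\sqrt\tau\big)_+^2,&\text{otherwise}.\end{cases}$$
Return $\tau$ and $X=\sum_aX_a$.

**Proposition 6** (Inspection certificate)**.** *An $s$-inspection reads at most $CnJ^2$ labels. At every cohort,*

$$\mathbb EX\le CsJ\eta^2,\qquad \mathbb E\tau\le Cs\Lambda(\log_2s)\,\eta^2, \tag{6}$$

*and, with probability at least $0.998$,*

$$\sum_a\xi_a^2\,\mathbf 1\{\xi_a^2>16\tau\}\le8000X. \tag{7}$$

**The interval.** Run inspections of sizes $(s_0,s_1,s_2)=(1,\sqrt k,k)$, with outputs $(\tau^{(j)},X^{(j)})$. Set

$$\widehat T=\sum_{j=0}^2\frac{k}{s_j}X^{(j)}+k\tau^{(1)}+\sqrt k\,\tau^{(2)}. \tag{8}$$

Let $\widehat T_+$ be the sum of 1000 independent copies of $\widehat T$. The base interval is

$$\widehat\theta\pm\Big(\frac{1000\sqrt{\widehat T_+}}{k}+\frac5n\Big). \tag{9}$$

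Let $R$ be the smallest odd integer at least $8\log(1/\alpha)$. Form $R$ independent base intervals. The final interval $I$ runs from their median lower endpoint to their median upper endpoint.

## 6 BOUNDARY OF THE LAW

**Proposition 7** (Two obstructions)**.** *Let $1\le B\le\lfloor N/16\rfloor$.*

*(a) Every honest policy with hard budget $B$ has $\mathbb E|I|\ge1/(12B)$ at the all-zero cohort.*

*(b) There is a class of binary cohorts on which $\theta$ is constant, yet every such policy has worst-case expected width at least $c/\sqrt B$ on the class.*

By (a), the additive $1/n$ in the width is necessary up to the factor $J^2\log(1/\alpha)$, whenever the budget is at most $N/16$. In (b), a constant guess is exact on the full grid and gives no improvement over the rate of uniform sampling. Thus the error (1) cannot be replaced by the error on the full grid alone.

Theorem 1 is informative when its budget is below $N$, which requires $N/n$ to be large. It does not recover the finer dependence on additive replication that Anonymous (2026) obtains for within-task agreement. Particular estimators can be cheaper to certify than the worst case.

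## 7 CONCLUSION

For bounded labels, accuracy that holds on random sub-benchmarks of every size can be certified, down to order $1/n$, whatever structure produced it. At fixed confidence the worst-case budget factor is $\Theta(J^2)$, the same as for removing bias alone.

The unbiased estimate is simple to compute. The interval is not, because reconstruction simulates $A$ on exponentially many subsets. These simulations cost no labels. Whether the same budget suffices in polynomial time, and with practical constants, remains open.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–D contain all proofs.

## REFERENCES

Anastasios N. Angelopoulos, Stephen Bates, Clara Fannjiang, Michael I. Jordan, and Tijana Zrnic. Prediction-powered inference. *Science*, 382, 2023.

Anonymous. Sharp limits for honest uncertainty in hard-budget repeated evaluation. Submitted to ICLR 2027, 2026.

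P. M. Aronow and Patrick Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes, 2026. arXiv:2605.20572.

Rémi Bardenet and Odalric-Ambrym Maillard. Concentration inequalities for sampling without replacement. *Bernoulli*, 21, 2015.

Jose H. Blanchet and Peter W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Winter Simulation Conference*, 2015.

T. Tony Cai and Mark G. Low. An adaptation theory for nonparametric confidence intervals. *The Annals of Statistics*, 32, 2004.

Xue Chen and Eric Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

Irit Dinur and Kobbi Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

Venkatesan Guruswami and Ali Kemal Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

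Russell Impagliazzo, Cristopher Moore, and Alexander Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

Arun Kumar Kuchibhotla, Sivaraman Balakrishnan, and Larry Wasserman. The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society B*, 86, 2024.

Felipe Maia Polo, Lucas Weber, Leshem Choshen, Yuekai Sun, Gongjun Xu, and Mikhail Yurochkin. tinyBenchmarks: Evaluating LLMs with fewer examples. In *ICML*, 2024.

Jerzy Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97, 1934.

Rina Panigrahy, Kunal Talwar, and Udi Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

Guy N. Rothblum, Salil Vadhan, and Avi Wigderson. Interactive proofs of proximity: Delegating computation in sublinear time. In *STOC*, 2013.

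Luis Sanguiao-Sande and Li-Chun Zhang. Design-unbiased statistical learning in survey sampling. *Sankhya A*, 83, 2021.

Sohail (Neel) Sarkar and Shakuntala Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves, 2026. arXiv:2609.40190.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

Skyler Wu, Yash Nair, and Emmanuel J. Candès. Efficient evaluation of LLM performance with statistical guarantees, 2026. arXiv:2601.20251.

Tijana Zrnic and Emmanuel J. Candès. Active statistical inference, 2024. arXiv:2403.03208.

# SUPPLEMENTARY MATERIAL (APPENDIX)

## A HALVING CHAINS

### A.1 Proof of Proposition 4

Each chain makes $2J$ calls and reads at most $b+2nJ\le4nJ$ labels. Since $k<4J$, the stated costs follow.

The top set satisfies $\mathbb E\bar y(S_J)=\theta$ and

$$\mathbb E\{\bar y(S_J)-\theta\}^2\le n^{-2}. \tag{10}$$

Indeed, $m_J>N'-2^J\ge N'(1-1/n)$. If $N\le n^2$, less than a $1/n$ fraction of the grid is omitted, so the error is at most $1/n$. Otherwise $m_J\ge n^2/2$, and the variance is at most $1/(4m_J)$.

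Let $\xi_\ell$ now denote the error at level $\ell$ of a chain. It has the law of a level-$\ell$ trial error. Since $\bar y(S_\ell)-\bar y(S_{\ell-1})=\Delta y$ at that step, (4) telescopes to

$$Z=\bar y(S_J)+\sum_{\ell=1}^J\xi_\ell.$$

Condition on everything preceding the split of $S_\ell$. Exchanging the two halves and their seeds preserves the conditional law and changes the sign of $\xi_\ell$. Hence the increments are conditionally symmetric. They are centered, mutually orthogonal, and orthogonal to $\bar y(S_J)-\theta$.

Each half is marginally a uniform subset, so $\mathbb E\xi_\ell^2\le\varepsilon_A(y)^2$. Thus $\widehat\theta$ is unbiased, with variance at most $\{J\varepsilon_A(y)^2+n^{-2}\}/k\le\eta^2$.

Let $\Xi$ be the sum of all $kJ$ increments. The truncated increments $\xi\mathbf 1\{\xi^2\le T\}$ are also conditionally symmetric. A union bound and Chebyshev's inequality give

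$$\mathbb P(|\Xi|>\sqrt T)\le k\sum_\ell\Big[\mathbb P(\xi_\ell^2>T)+T^{-1}\mathbb E\,\xi_\ell^2\mathbf 1\{\xi_\ell^2\le T\}\Big]=\frac{H(T)}T.$$

The function $H$ is bounded, so $T_*$ is finite. Letting $T$ decrease to $T_*$ within its defining set gives $\mathbb P(|\Xi|>\sqrt{T_*})\le1/20$. By (10), the average top-set error exceeds $5/n$ in absolute value with probability at most $1/25$. The two probabilities sum to $0.09$. □

## B RECONSTRUCTING LABELS FROM SCORES

### B.1 Large families have few low-variance directions

**Lemma 8.** *Let $\sigma$ be uniform on a nonempty set $\mathcal F\subseteq\{-1,1\}^m$, and put $d=\log(2^m/|\mathcal F|)$. The covariance matrix of $\sigma$ has at most $12d$ eigenvalues that are at most $1/4$.*

*Proof.* Let $\beta_j=\mathbb E(\sigma_j\mid\sigma_1,\dots,\sigma_{j-1})$. The relative entropy of $\sigma$ from the uniform law on the cube is $d$. The chain rule and Pinsker's inequality give $\mathbb E\|\beta\|^2\le2d$.

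The coordinates of $\sigma-\beta$ are martingale differences with variances $1-\mathbb E\beta_j^2$. Let $P$ project onto the span of the eigenvectors in question, and let $r$ be its rank. Then

$$\mathbb E\|P(\sigma-\beta)\|^2=\sum_jP_{jj}(1-\mathbb E\beta_j^2)\ge r-2d.$$

Since $\mathbb E\sigma=\mathbb E\beta$, the same quantity is at most

$$2\mathbb E\|P(\sigma-\mathbb E\sigma)\|^2+2\mathbb E\|\beta-\mathbb E\beta\|^2\le r/2+4d.$$

Hence $r\le12d$. □

### B.2 Regression from few coordinates

**Lemma 9.** *Let $V\subseteq\mathbb R^m$ have dimension $r$, and let $\delta>0$. There is a random linear map $\Phi$, each realization of which depends on at most $2r$ coordinates, such that for all $z$,*

$$\mathbb E\|z-\Phi z\|^2\le2\operatorname{dist}(z,V)^2+\delta\|z\|^2.$$

*Proof.* Let $\Pi$ project onto $V^\perp$, and put $E_\Phi=(\mathrm{Id}-\Phi)^\top(\mathrm{Id}-\Phi)$. We first show that every positive semidefinite $\Sigma$ admits a map $\Phi$, depending on at most $2r$ coordinates, with

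$$\operatorname{tr}(\Sigma E_\Phi)\le2\operatorname{tr}(\Sigma\Pi). \tag{11}$$

Write $\Sigma$ as the Gram matrix of vectors $x_1,\dots,x_m$. For an index set $Q$, let row $j$ of $\Phi$ hold the coefficients of the projection of $x_j$ onto $\operatorname{span}(x_i:i\in Q)$. Then $\operatorname{tr}(\Sigma E_\Phi)$ is the sum of squared distances from the $x_j$ to that span. If $\operatorname{rank}\Sigma\le2r$, it can be made zero.

Otherwise draw $Q$ of size $2r$ with probability proportional to the principal minor $\det\Sigma_Q$. For $j\notin Q$, the squared distance is $\det\Sigma_{Q\cup\{j\}}/\det\Sigma_Q$. The expected sum is therefore $(2r+1)e_{2r+1}/e_{2r}$, where $e_i$ is the $i$th elementary symmetric polynomial of the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $\Sigma$.

Every set of $2r+1$ indices has at least $r+1$ members above $r$. Hence $(r+1)e_{2r+1}\le e_{2r}\sum_{i>r}\lambda_i$. Since $\Pi$ has rank $m-r$, also $\sum_{i>r}\lambda_i\le\operatorname{tr}(\Sigma\Pi)$. This proves (11).

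Apply the minimax theorem (Sion, 1958) to the bilinear function $\operatorname{tr}\{\Sigma(E-2\Pi)\}$. Here $\Sigma$ ranges over the compact convex set of positive semidefinite matrices of trace one, and $E$ over the convex hull of the matrices $E_\Phi$. By (11), the infimum over $E$ of the largest eigenvalue of $E-2\Pi$ is at most zero. Some finite mixture therefore satisfies $E\preceq2\Pi+\delta\,\mathrm{Id}$. □

### B.3 Proof of Proposition 5

**One run answers many subsets.** Draw a seed and a subset $F$ uniformly from all $2^m$ subsets of $W$. Run $A$ on $F$, and let $Q$ be the set of items read. On the empty set, read nothing and return zero.

Let $\mathcal F$ be the family of subsets $F'\subseteq W$ on which $A$, with this seed and cohort, reads exactly $Q$. The evaluator can find $\mathcal F$ without further labels. It simulates $A$ on each $F'$, answers from the labels in $Q$, and abandons any simulation that requests another item. It thereby also learns $\phi(F')=|F'|A(F')$ for every $F'\in\mathcal F$.

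For a fixed seed and cohort, these families partition the subsets of $W$ into at most $\sum_{i\le n}\binom mi\le(em/n)^n$ classes. Except with probability $e^{-n}$, the class containing $F$ therefore satisfies

$$\log(2^m/|\mathcal F|)\le n+n\log(em/n)\le2n\log(em/n). \tag{12}$$

If (12) fails, return $g=0$.

Let $\mathcal E$ be the average of $\{\phi(F')-\sum_{j\in F'}y_j\}^2$ over $\mathcal F$. Given $W$, the seed and the class, $F$ is uniform on $\mathcal F$. If $W$ is uniform, then $F$ given its size is a uniform subset of $[N]$. Thus

$$\mathbb E\,\mathcal E=\mathbb E\Big\{\phi(F)-\sum_{j\in F}y_j\Big\}^2\le m^2\varepsilon_A(y)^2. \tag{13}$$

**Fitting the known answers.** Choose $\tilde y\in[0,1]^W$ to minimize the average of $\{\phi(F')-\sum_{j\in F'}\tilde y_j\}^2$ over $\mathcal F$. This projects $\phi$ onto a closed convex subset of $L^2(\mathcal F)$ that contains the true subset-sum function. Such a projection does not increase distances. With $z=y-\tilde y$ on $W$, the average of $(\sum_{j\in F'}z_j)^2$ is therefore at most $\mathcal E$.

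Encode a uniform member of $\mathcal F$ by its sign vector $\sigma$, and let $\Gamma$ be its covariance matrix. Because $\sum_{j\in F'}z_j$ equals $\langle\sigma,z\rangle/2$ plus a constant, $z^\top\Gamma z\le4\mathcal E$. Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at most $1/4$. Then, using Lemma 8 and (12),

$$\operatorname{dist}(z,V)^2\le16\,\mathcal E,\qquad \dim V\le24n\log(em/n).$$

**Reading the remaining directions.** Apply Lemma 9 with $\delta=e^{-n}$. Reading $y_j$ reveals $z_j$, so $\Phi z$ costs at most $48n\log(em/n)$ labels. Let $g$ be $\tilde y+\Phi z$, clipped coordinatewise to $[0,1]$. Using $\|z\|^2\le m$, (13), and the failure probability of (12),

$$\mathbb E\sum_{j\in W}(y_j-g_j)^2\le32m^2\varepsilon_A(y)^2+2me^{-n}.$$

Finally, $2e^{-n}\le1/n\le m/n^2$, which gives (5). □

## C INSPECTION AND THE HONEST INTERVAL

### C.1 Proof of Proposition 6

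**Cost.** The trials read at most $2nsJ\le8nJ^2$ labels. At most $J+2k\le9J$ nodes are opened. Each has $n\le|W_\nu|\le km_J\le8J2^Jn$, so opening it costs at most $CnJ$ labels.

**Moments of the tolerances.** For the analysis, imagine opening every node with independent randomness. Put

$$v_\nu=\frac1{|W_\nu|}\sum_{j\in W_\nu}(y_j-g_{\nu,j})^2,\qquad \rho_{a\nu}=\Delta_a(y-g_\nu)\quad(a\in\nu).$$

Thus $D_a-\Delta_ag_\nu=\xi_a+\rho_{a\nu}$.

The joint law of the trial sets and splits is invariant under permutations of the items. Hence $W_\nu$ is uniform given its size, which is at most $|\nu|m_\ell$ at level $\ell$. Proposition 5 gives

$$\mathbb E\widehat v_\nu=\mathbb Ev_\nu\le32|\nu|m_\ell\eta^2. \tag{14}$$

Since $\sum_{\ell\ge1}1/m_\ell\le1/n$ and $\Lambda\le CJ$, the nodes at any one depth of the $J$ trees satisfy

$$\sum_\nu\mathbb Ew_\nu\le32sJ\eta^2+s\Lambda/n^2\le CsJ\eta^2. \tag{15}$$

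The largest $t^*$ among non-leaf frontier nodes never increases. If $\tau>0$, then $k$ distinct non-leaf nodes were replaced, and each had $t_\nu\ge t^*_\nu\ge\tau$. Therefore

$$\tau\le\frac1k\sum_{\nu\text{ non-leaf}}t_\nu.$$

There are $\log_2s$ non-leaf depths and $J\le k$. Equation (15) now proves the bound on $\mathbb E\tau$.

**Validity of the tolerances.** Fix $a\in\nu$ at level $\ell$, and condition on $W_\nu$ and $g_\nu$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb Ee^{-n\widehat v_\nu}\le e^{-nv_\nu/2}$. By Markov's inequality, except with probability $e^{-\Lambda}$,

$$v_\nu\le2(\widehat v_\nu+\Lambda/n)=2m_\ell w_\nu. \tag{16}$$

We use Bernstein's inequality without replacement (Hoeffding, 1963; Bardenet & Maillard, 2015) in the following form. For a list in $[-1,1]$ with variance at most $v$, the mean of a uniform $h$-subset differs from the list mean by more than $\sqrt{2v\lambda/h}+4\lambda/(3h)$ with probability at most $2e^{-\lambda}$.

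By permutation invariance, each half of trial $a$ is conditionally a uniform $(m_\ell/2)$-subset of $W_\nu$. Hence, for all $\lambda>0$,

$$\mathbb P\Big(\rho_{a\nu}^2>\frac{8v_\nu\lambda}{m_\ell}+\frac{128\lambda^2}{9m_\ell^2}\ \Big|\ W_\nu,g_\nu\Big)\le4e^{-\lambda}. \tag{17}$$

Take $\lambda=\Lambda$. Since $m_\ell\ge2n$, we have $\Lambda/m_\ell^2\le w_\nu/2$. Under (16), the threshold in (17) is then at most $24\Lambda w_\nu$. Except with conditional probability $5e^{-\Lambda}=0.001k^{-3}$, therefore, both (16) and

$$\rho_{a\nu}^2\le t_\nu \tag{18}$$

hold. There are $sJ(1+\log_2s)\le k^3$ pairs $(a,\nu)$. The event $\mathcal G$ that (16) and (18) hold for all pairs has probability at least $0.999$.

**Mean of $X$.** If the frontier node of $a$ is not a leaf, its predictor comes from a node $\nu\ni a$ with $t_\nu\le\tau$. In both cases of the definition of $X_a$, it follows that

$$X_a\le2\xi_a^2+2\rho_{a\{a\}}^2+w_{\{a\}}+2\sum_{\nu\ni a}\rho_{a\nu}^2\mathbf 1\{\rho_{a\nu}^2>t_\nu\}. \tag{19}$$

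The first term has mean at most $2\eta^2$. At a leaf, $\rho_{a\{a\}}$ is the mean residual on $U_a$ minus the mean on a uniform half. Hence

$$\mathbb E(\rho_{a\{a\}}^2\mid U_a,g_{\{a\}})\le2v_{\{a\}}/m_\ell, \tag{20}$$

and (14) bounds the mean of the second term by $C\eta^2$.

Integrating (17) bounds the conditional fourth moment of $\rho_{a\nu}$ by $C(v_\nu/m_\ell+n^{-2})^2$. Conditional Cauchy–Schwarz, the failure probability of (18), and (14) give

$$\mathbb E\,\rho_{a\nu}^2\mathbf 1\{\rho_{a\nu}^2>t_\nu\}\le Ck^{-3/2}|\nu|\eta^2.$$

Since $\sum_{\nu\ni a}|\nu|\le2k$, the last term of (19) has mean at most $C\eta^2$. Summing over the $sJ$ trials, and using (15) for the third term, proves the bound on $\mathbb EX$.

**The certificate.** Suppose $\mathcal G$ holds, the frontier node $\nu$ of $a$ is not a leaf, and $\xi_a^2>16\tau$. Then

$$|D_a-\Delta_ag_\nu^*|-\sqrt\tau\ge|\xi_a|-2\sqrt\tau\ge|\xi_a|/2,$$

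so $\xi_a^2\le4X_a$.

Let $\mathcal L$ be the set of trials whose frontier node is a leaf. It is determined by the sets $U_a$, the predictors and the residual audits. Conditional on all of these, every split remains uniform, so (20) still applies. By conditional Markov, except with probability $0.001$,

$$\sum_{a\in\mathcal L}\rho_{a\{a\}}^2\le2000\sum_{a\in\mathcal L}\frac{v_{\{a\}}}{|U_a|}.$$

On $\mathcal G$, the right side is at most $4000\sum_{a\in\mathcal L}w_{\{a\}}$. Since $\xi_a^2\le2(D_a-\Delta_ag_{\{a\}})^2+2\rho_{a\{a\}}^2$, we obtain $\sum_{\mathcal L}\xi_a^2\le8000\sum_{\mathcal L}X_a$. Adding the two kinds of trials proves (7). □

### C.2 Three inspections bound the unknown scale

**Lemma 10.** *At every cohort, $\mathbb E\widehat T\le Ck^2\eta^2$ and $\mathbb P(T_*\le10^6\widehat T)\ge1/500$.*

*Proof.* By (6) and (8),

$$\mathbb E\widehat T\le C\big(kJ+k^{3/2}\Lambda\log_2k\big)\eta^2\le Ck^2\eta^2,$$

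because $\Lambda\log_2k\le C\sqrt k$.

For the second claim, assume $T_*>0$. Continuity of $H$ gives $H(T_*)=T_*/20$. Partition $(0,\infty)$ into

$$\mathcal R_0=(0,T_*/k],\qquad \mathcal R_1=(T_*/k,T_*/\sqrt k],\qquad \mathcal R_2=(T_*/\sqrt k,\infty).$$

Summing over the trials of inspection $j$, define

$$Y_j=\frac k{s_j}\sum_a\min\{\xi_a^2,T_*\}\,\mathbf 1\{\xi_a^2\in\mathcal R_j\}.$$

Then $\sum_j\mathbb EY_j=H(T_*)$, so some $j$ has $\mu=\mathbb EY_j\ge T_*/60$. The summands of $Y_j$, including the factor $k/s_j$, are independent and lie in $[0,T_*]$. Thus $\mathbb EY_j^2\le\mu^2+T_*\mu\le61\mu^2$. The Paley–Zygmund inequality gives

$$\mathbb P(Y_j\ge T_*/120)\ge1/244.$$

With probability at least $1/244-0.002>1/500$, this event and (7) both hold for inspection $j$. There are then two cases.

- If $16\tau^{(j)}$ exceeds the left endpoint of $\mathcal R_j$, then $j\ne0$ because $\tau^{(0)}=0$. Equation (8) gives $\widehat T\ge T_*/16$.
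- Otherwise, every trial counted by $Y_j$ is counted in (7). Hence $T_*/120\le8000(k/s_j)X^{(j)}\le8000\widehat T$.

In either case $T_*\le10^6\widehat T$. □

### C.3 Proof of Theorem 1

By Lemma 10, $\mathbb P(T_*>10^6\widehat T_+)\le(1-1/500)^{1000}\le e^{-2}$. Together with Proposition 4, this shows that the base interval (9) misses $\theta$ with probability at most $0.09+e^{-2}<1/4$.

If more than half of the $R$ base intervals contain $\theta$, then so does $I$. Hoeffding's inequality bounds the probability of the opposite event by $e^{-R/8}\le\alpha$. Each base interval reads at most $CnJ^2$ labels in every execution, which gives the hard budget.

By Proposition 4 and Lemma 10, each endpoint of (9) has mean squared distance at most $C\eta^2$ from $\theta$. At least half of any list of numbers lie at least as far from $\theta$ as its median does. The squared distance of the median is therefore at most twice the average squared distance. Applying this to both endpoints proves (2). □

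## D INFORMATION-LIMIT PROOFS

### D.1 A stratified class

Fix an integer $G\ge1$ with $4^{G+1}\le N$, and put $u=\lfloor N/4^{G+1}\rfloor\ge N/(8\cdot4^G)$. For $i=1,\dots,G$, take disjoint strata with sizes and proportions

$$N_i=2^{2G+2-i}u,\qquad p_i=4^{i-G-1}.$$

They fit in the grid, since $N_i\le2^{-i}N$. Let $\mathcal P_G$ consist of the binary cohorts with exactly $p_iN_i=2^iu$ ones in stratum $i$ and zeros outside the strata. All these cohorts have the same target, $\theta_0$. Note that $N_i\sqrt{p_i}=2^{G+1}u$ for every $i$, so Neyman allocation weights the strata equally.

**Lemma 11.** *Let $1\le\kappa\le B\le u$, and put $\delta=G2^{-G}\sqrt{\kappa/B}/32$. If $\kappa\le\log\{1/(4\alpha)\}$, every honest policy with hard budget $B$ has $\mathbb E|I|\ge5\delta/12$ at some cohort in $\mathcal P_G$. For $\kappa=1$, every estimate with hard budget $B$ that is unbiased at all cohorts has variance at least $\delta^2/2$ at some cohort in $\mathcal P_G$.*

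*Proof.* Put $\gamma=\sqrt{\kappa/(16B)}\le1/4$ and $q=\lfloor2^{G+1}u\gamma\rfloor$. The number being rounded is at least $\sqrt B\ge1$, so $q\ge2^Gu\gamma$. Also $q/N_i\le\gamma\sqrt{p_i}\le1/8$.

Under prior 0, the cohort is uniform on $\mathcal P_G$. Under prior 1, each stratum has $q$ more ones, again uniformly placed. The target under prior 1 is the constant

$$\theta_1=\theta_0+Gq/N\ge\theta_0+\delta.$$

Let $\mathbb P_0,\mathbb P_1$ be the laws of the transcript, including the policy's seed. Suppose $f<B$ items of stratum $i$ have been read and $x$ were ones. The probabilities that a new item of this stratum is one are

$$\pi_0=\frac{p_iN_i-x}{N_i-f},\qquad \pi_1=\frac{p_iN_i+q-x}{N_i-f}.$$

Because $p_iN_i\ge2B$ and $N_i\ge8B$,

$$p_i/2\le\pi_0\le\pi_1\le1/2,\qquad \pi_1-\pi_0\le\tfrac87\gamma\sqrt{p_i}.$$

The chi-squared divergence between these Bernoulli laws, in either direction, is at most $(\pi_1-\pi_0)^2/(p_i/4)\le6\gamma^2$. Other reads have identical conditional laws. Iterating over at most $B$ reads gives

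$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\le e^\kappa,\qquad \mathbb E_1\Big(\frac{d\mathbb P_0}{d\mathbb P_1}\Big)^2\le e^\kappa.$$

Honesty gives $\mathbb P_0(\theta_0\notin I)\le\alpha$ and $\mathbb P_1(\theta_1\notin I)\le\alpha$. By Cauchy–Schwarz, $\mathbb P_0(\theta_1\notin I)\le\sqrt{\alpha e^\kappa}\le1/2$. Both targets therefore lie in $I$ with $\mathbb P_0$-probability at least $5/12$. Hence $\mathbb E_0|I|\ge5\delta/12$, and some cohort attains this average.

For an unbiased estimate $Z$ and $\kappa=1$,

$$\delta\le\mathbb E_0\Big[(Z-\theta_0)\Big(\frac{d\mathbb P_1}{d\mathbb P_0}-1\Big)\Big]\le\sqrt{(e-1)\,\mathbb E_0(Z-\theta_0)^2}.$$

The last expectation is the average variance over $\mathcal P_G$. □

### D.2 Proof of Theorem 2 and the converse in Theorem 3

Take $G=\lfloor J/4\rfloor\ge J/8$ and $\mathcal P=\mathcal P_G$. Since $N\ge2^Jn\ge4^J$, the class is defined and $u\ge n2^{J/2-3}$.

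Given $S$, the estimator $A$ orders its items by decreasing stratum index. It breaks ties at random and places items outside the strata last. It reads the first $\min\{n,|S|\}$ labels. It imputes $p_i$ for each unread item of stratum $i$ and zero for other unread items, and returns the resulting mean.

Fix $y\in\mathcal P$ and let $S$ be a uniform $m$-subset. Given the stratum counts of $S$, its unread items form independent uniform subsets of the strata. If $O_i$ counts the unread items of $S$ in stratum $i$, then

$$\mathbb E\{A(S)-\bar y(S)\}^2\le m^{-2}\sum_ip_i\,\mathbb EO_i.$$

Let $C_i$ count the items of $S$ in strata $i,\dots,G$, so that $O_i\le(C_i-n)_+$. This count is hypergeometric with mean at most $\mu_i=m2^{1-i}$, and its third factorial moment is at most $\mu_i^3$. For $n\ge2$, we have $(C_i-n)_+\le C_i(C_i-1)(C_i-2)/n^2$. Therefore $\mathbb EO_i\le\min\{\mu_i,\mu_i^3/n^2\}$.

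Since $p_i=4^{-G}m^2/\mu_i^2$ and successive $\mu_i$ differ by a factor of two,

$$\mathbb E\{A(S)-\bar y(S)\}^2\le4^{-G}\sum_i\min\Big\{\frac1{\mu_i},\frac{\mu_i}{n^2}\Big\}\le\frac{4^{1-G}}n.$$

Thus $\varepsilon_A\le\varepsilon_0:=2^{1-G}/\sqrt n$ on $\mathcal P$. Also $\varepsilon_0\ge1/n$, because $2^G\le n^{1/4}$.

The separation in Lemma 11 is now

$$\delta=\frac G{64}\,\varepsilon_0\sqrt{\frac{n\kappa}B}.$$

For Theorem 2, take $\kappa=\log\{1/(4\alpha)\}$, which satisfies $\max\{1,0.4\log(1/\alpha)\}\le\kappa\le B$. This gives (3). Taking $\kappa=1$ gives the converse in Theorem 3. □

### D.3 Proof of Proposition 7

Part (b) is Lemma 11 with $G=1$ and $\kappa=1$.

For (a), place $h=\lfloor N/(2B)\rfloor\ge N/(4B)$ ones uniformly in an otherwise zero cohort. With a common seed, the run on this cohort equals the run on the all-zero cohort unless the latter reads a planted position. That has probability at most $Bh/N\le1/2$.

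At the all-zero cohort, honesty therefore forces $I$ to contain both $0$ and $h/N$ with probability at least $1/2-2\alpha\ge1/3$. Hence $\mathbb E|I|\ge1/(12B)$. □
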